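# Polynomial complexity of pseudomonotone vector equilibrium problems with a fixed cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudomonotone vector variational inequalities and vector equilibrium problems are usually shown to be solvable by means of the KKM or Fan–Browder theorem. We prove that, for a fixed ordering cone, a deterministic method finds approximate solutions with polynomially many oracle calls. The feasible set is a bounded closed convex subset of a Hilbert space or of a 2-uniformly convex Banach space. The operator need only be bounded and weakly quasimonotone, and it may be set-valued. In a Hilbert space the bound depends neither on the dimension nor on the number of criteria. For Lipschitz data an $\varepsilon$-solution costs $O(\varepsilon^{-6}\log(1/\varepsilon))$ calls, or $O(n\varepsilon^{-2}\log^2(1/\varepsilon))$ calls in $\mathbb R^n$. For discontinuous operators we obtain approximate solutions of Goldstein type. With a moving cone and the usual definition of pseudomonotonicity, no polynomial bound is possible.

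**Key Words:** Vector equilibrium problem, vector variational inequality, set-valued mapping, pseudomonotonicity, quasimonotonicity, oracle complexity

## 1 Introduction

Let $X$ and $Z$ be real Banach spaces, and let $K\subset X$ be nonempty, closed and convex, with diameter at most $\Delta$. Let $C\neq Z$ be a closed convex cone in $Z$, and fix $e\in\operatorname{int}C$. The value of $v\in L(X,Z)$ at $x$ is written $(v,x)$. Given $T:K\rightrightarrows L(X,Z)$ with nonempty values and $f:K\times K\to Z$, we study two problems.

(GVVI) Find $y\in K$ such that $\forall x\in K$, $\exists v\in T(y)$, $(v,y-x)\notin\operatorname{int}C$.

(VEP) Find $y\in K$ such that $f(x,y)\notin\operatorname{int}C$, $\forall x\in K$.

An *$\varepsilon$-solution* of either problem is defined by putting $\varepsilon e+\operatorname{int}C$ in place of $\operatorname{int}C$.

Existence theorems under generalized monotonicity were proved in [4, 6, 13], and Fu and Wan [7] treated both problems in a common framework. Their arguments rest on equivalents of Brouwer's theorem. Approximating a Brouwer fixed point takes exponentially many evaluations [11], so these arguments do not tell us whether a solution can be found efficiently. Methods are available in the following cases.

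(1) Suppose that $Z=\mathbb R$ and $T$ is pseudomonotone. Then every solution $y^*$ satisfies the Minty inequality $(v,y^*-y)\le 0$ for all $y\in K$ and $v\in T(y)$. Each evaluation therefore gives a half-space containing all solutions. This fact underlies the $O(\varepsilon^{-2})$ bound for the extragradient method [5] and the ellipsoid method of [1]. For quasimonotone operators, a point satisfying the Minty inequality is commonly assumed to exist; see [18].

(2) Suppose that $\zeta\circ T$ is pseudomonotone for a known positive functional $\zeta$. Then the problem reduces to case (1). This hypothesis appears in [13] and [7, Theorem 4]. The iterative methods for vector problems that we know, such as [12], use a reduction of this kind or a point satisfying the Minty inequality for all criteria at once.

(3) Beyn and Rieger [3] and Rieger and Weth [17] treat relaxed one-sided Lipschitz inclusions with a negative constant. Their hypothesis has the same order of quantifiers as weak pseudomonotonicity, but it is a form of strong monotonicity.

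Vector pseudomonotonicity implies none of these hypotheses. The solution set may be nonconvex, an evaluation may cut off solutions, and a scalarization chosen in advance may be an arbitrary operator (Remark 3).

We show that polynomially many oracle calls nevertheless suffice. Theorem 1 requires only that the operator be bounded and weakly quasimonotone, and that $X$ satisfy the convexity condition (2.1). It needs no scalarization, Minty point or uniqueness assumption. Its corollaries give $\varepsilon$-solutions of (GVVI) and (VEP) for Lipschitz data and an arbitrary fixed cone. No fixed point theorem is used. Section 4 deals with moving cones.

## 2 Preliminaries

We assume throughout that there are $\kappa\ge1$ and a continuous function $\omega:X\to\mathbb R$ such that, for all $x,y\in X$ and $t\in[0,1]$,

$$
\begin{gathered}
0\le\omega(x)\le\tfrac{\kappa}{2}\|x\|^2,\\
\omega(tx+(1-t)y)\le t\omega(x)+(1-t)\omega(y)-\tfrac12t(1-t)\|x-y\|^2 .
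\end{gathered}
\tag{2.1}
$$

In a Hilbert space take $\omega=\frac12\|\cdot\|^2$ and $\kappa=1$. In $L^q$ with $1<q\le2$ one may take $\kappa=1/(q-1)$; see [2]. Consequently $\kappa=O(\log n)$ for $\ell_1^n$, $n\ge2$. The closed ball with center $y$ and radius $r$ is denoted by $U(y,r)$.

Put

$$
B=\{\zeta\in Z^*:\zeta\ge0\text{ on }C,\ \zeta(e)=1\},\qquad |w|_e=\sup_{\zeta\in B}|\zeta(w)|.
$$

For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, this is the maximum norm. By the separation theorem,

$$
w\notin\operatorname{int}C\iff \zeta(w)\le0\ \text{ for some }\zeta\in B. \tag{2.2}
$$

**Definition 1** (cf. [4, 6]).

(i) $T$ is *weakly quasimonotone* if, for all $x,y\in K$ and $v\in T(y)$, the relation $(v,y-x)\notin C$ implies $(u,y-x)\notin\operatorname{int}C$ for some $u\in T(x)$.

(ii) $f$ is *quasimonotone* if, for all $x,y\in K$, the relation $f(x,y)\notin C$ implies $f(y,x)\notin-\operatorname{int}C$.

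(iii) $f$ is *$C$-concave in $x$* if $f(tx_1+(1-t)x_2,y)\in tf(x_1,y)+(1-t)f(x_2,y)+C$ for all $x_1,x_2,y\in K$ and $t\in[0,1]$.

Replacing $C$ by $\operatorname{int}C$ in the premises of (i) and (ii) gives weak pseudomonotonicity and pseudomonotonicity, respectively. These are stronger conditions. In particular, for a fixed cone, (i) follows from the monotonicity hypothesis of [7, Corollary 4].

For a mapping $S:K\rightrightarrows X^*$ and $C=\mathbb R_+$, condition (i) reads

$$
s\in S(y),\ \langle s,y'-y\rangle>0\quad\Longrightarrow\quad \exists s'\in S(y'):\ \langle s',y'-y\rangle\ge0. \tag{2.3}
$$

Both vector problems will be reduced to such a mapping.

**Definition 2.** Let $S:K\rightrightarrows X^*$ have nonempty values and satisfy (2.3).

(i) An *oracle call* $(y,y')$ returns some $s'\in S(y')$ with $\langle s',y'-y\rangle\ge0$. We make a call only when $y'=y$ or the premise of (2.3) holds, so an answer always exists.

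(ii) A *cut with base point $y$* is a function $x\mapsto\langle s,x-y\rangle$ with $s\in S(y)$. A *mixture* is a finite convex combination of cuts, recorded together with their base points.

(iii) A *$(\delta,\varepsilon)$-solution* is a point $\bar y\in K$ together with a mixture $\ell$ whose base points lie in $U(\bar y,\delta)$ and which satisfies $\ell\ge-\varepsilon$ on $K$.

Part (iii) is the analogue of Goldstein's approximate stationarity [8]. Mixtures are also used as accuracy certificates in [14].

**Lemma 1.** *Let $A\subset X$ be nonempty, bounded, closed and convex. Let $b\in X$, and let $g$ be convex and Lipschitz on $A$. Then $F=\omega(\cdot-b)+g$ has a unique minimizer $p$ on $A$, and*

$$
F(z)\ge F(p)+\tfrac12\|z-p\|^2,\qquad\forall z\in A.
$$

*Proof.* By (2.1) with $t=\frac12$, every minimizing sequence is Cauchy, so a minimizer $p$ exists. For $0<t\le1$,

$$
F(p)\le F(p+t(z-p))\le(1-t)F(p)+tF(z)-\tfrac12t(1-t)\|z-p\|^2 .
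$$

Subtract $F(p)$, divide by $t$ and let $t\to0$. □

The next lemma is known. Part (i) is dual averaging [16], and part (ii) is the method of centers of gravity [15]. We include the proofs.

**Lemma 2.** *Let $A\subset U(p,\rho)$ be nonempty, closed and convex, and let $0<\eta\le M\rho$. Suppose that, for any $z\in A$, one call supplies an $M$-Lipschitz affine function $a$ with $a(z)\ge0$. Then at most $N$ calls produce a convex combination $\ell$ of the supplied functions with $\ell\ge-\eta$ on $A$, where*

(i) *$N=\lceil\kappa(M\rho/\eta)^2\rceil$ in general;*

(ii) *$N=\lceil3n\ln(2M\rho/\eta)\rceil$ if $\dim A\le n$ and $n\ge1$.*

*Proof.* (i) Put $\gamma=\eta/M^2$. For $j\ge0$, let $m_j$ and $z_j$ be the minimum and the minimizer on $A$ of

$$
\omega(\cdot-p)+\gamma(a_1+\dots+a_j),
$$

and obtain $a_{j+1}$ with $a_{j+1}(z_j)\ge0$. By Lemma 1,

$$
m_{j+1}\ge m_j+\inf_{z\in A}\Big(\tfrac12\|z-z_j\|^2-\gamma M\|z-z_j\|\Big)\ge m_j-\tfrac12\gamma^2M^2 .
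$$

Since $m_0\ge0$, the mean $\ell$ of $a_1,\dots,a_N$ satisfies

$$
\ell\ge-\frac{\kappa\rho^2}{2\gamma N}-\frac{\gamma M^2}{2}\ge-\eta\quad\text{on }A.
$$

(ii) If $A$ is a point, one call suffices. Otherwise measure volume in the affine hull of $A$, and put $A_0=A$. Obtain $a_j$ at the centroid of $A_{j-1}$, and put $A_j=\{z\in A_{j-1}:a_j(z)<0\}$. This convex set is relatively open in $A$, so it is empty or has positive volume. Stop if it is empty or $j=N$.

By Grünbaum's inequality [9], a hyperplane through the centroid of a convex body leaves at most $2/3$ of the volume on either side. Hence the last set is empty or has volume at most $(2/3)^N\operatorname{vol}A$.

Suppose that some $z\in A$ satisfies $a_j(z)<-\eta$ for all $j$. With $\theta=\eta/(2M\rho)\le\frac12$, the last set then contains $z+\theta(A-z)$. This gives $\theta^n\le(2/3)^N$, contrary to the choice of $N$. Thus $\max_ja_j\ge-\eta$ on $A$. The minimax theorem for finitely many affine functions, which follows from separation, provides the required convex combination. □

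## 3 Approximate solutions with a fixed cone

All constants implied by $O(\cdot)$ in this section are absolute.

**Theorem 1.** *Let $X$ satisfy (2.1), and let $S:K\rightrightarrows X^*$ have nonempty values. Assume that*

(i) *$S$ satisfies (2.3);*

(ii) *$\|s\|\le M$ for all $y\in K$ and $s\in S(y)$.*

*Let $0<\delta\le\Delta$ and $0<\varepsilon\le M\Delta$, and put $\alpha=\Delta/\delta$ and $\beta=M\Delta/\varepsilon$. Then a deterministic method finds a $(\delta,\varepsilon)$-solution with*

$$
O\big(\kappa^4\alpha^4\beta^2\log(2\kappa\alpha)\big) \tag{3.1}
$$

*oracle calls. If $K$ has finite dimension $n\ge1$, it is also enough to make*

$$
O\big(n\kappa\alpha^2\log(2\kappa\alpha)\log(2\kappa\alpha\beta)\big) \tag{3.2}
$$

*calls.*

Lemma 2 with $A=K$ gives a mixture $\ell\ge-\varepsilon$ for every bounded operator, monotone or not. The difficulty is to bring its base points together. Our method keeps them in one small ball at all times, and it uses (2.3) to move that ball while a potential increases.

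*Proof.* Put

$$
\rho=\frac\delta2,\qquad \Lambda=\frac{2\kappa\Delta^2}{\varepsilon},\qquad \eta=\frac{\varepsilon}{384\kappa\alpha^2}.
$$

Then

$$
3\Lambda\eta=\frac{\delta^2}{64},\qquad \frac{M\rho}{\eta}=192\kappa\alpha\beta,\qquad 2\eta<\frac\varepsilon2 . \tag{3.3}
$$

Let $N$ be given by Lemma 2, and put

$$
P=\lfloor32\kappa\alpha^2\rfloor+1,\qquad J=\lceil\log_2(2P\alpha)\rceil,\qquad J'=\lceil\log_2(128\kappa\alpha^2\beta)\rceil .
$$

Call a mixture *final* if it is at least $-\varepsilon$ on $K$. We proceed in five steps.

**(i) The potential.** Fix $x_0\in K$ and put $\psi=\omega(\cdot-x_0)$. On $K$ we have

$$
0\le\psi\le\kappa\Delta^2/2=\Lambda\varepsilon/4 .
$$

For a mixture $\ell$, let $c(\ell)$ and $p(\ell)$ be the minimum and the minimizer on $K$ of

$$
\Psi_\ell=\psi+\Lambda\max\{\ell+2\eta,0\}.
$$

Lemma 1 gives

$$
\Psi_\ell(z)\ge c(\ell)+\tfrac12\|z-p(\ell)\|^2,\qquad\forall z\in K. \tag{3.4}
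$$

Apply (3.4) to $\ell$ at $p(\ell')$ and to $\ell'$ at $p(\ell)$, and add the two inequalities. This yields

$$
\|p(\ell)-p(\ell')\|^2\le2\Lambda\sup_K|\ell-\ell'|. \tag{3.5}
$$

We claim that, if $\ell$ is not final, then

$$
\ell(p(\ell))\le-2\eta,\qquad c(\ell)=\psi(p(\ell))\in[0,\kappa\Delta^2/2]. \tag{3.6}
$$

Write $p=p(\ell)$ and suppose that $\sigma=\ell(p)+2\eta>0$. Choose $q\in K$ with $\ell(q)<-\varepsilon$. Then $\ell(p)-\ell(q)>\sigma+\varepsilon/2$. Hence $\ell+2\eta$ vanishes at a point $z=p+t(q-p)$ with $0<t<\min\{1,2\sigma/\varepsilon\}$. By convexity,

$$
\Psi_\ell(z)=\psi(z)\le\psi(p)+t\Lambda\varepsilon/4<\psi(p)+\Lambda\sigma=\Psi_\ell(p).
$$

This contradiction proves (3.6).

The method starts with $\bar y=x_0$, $r=\rho$ and the single cut $\ell$ given by the call $(x_0,x_0)$. It stops if $\ell$ is final, and otherwise runs in phases. At the start of each phase we have $\bar y\in K$, $r\ge\rho$, and a mixture $\ell$ which is not final and has its base points in $U(\bar y,r)$. Steps (ii) and (iii) describe one phase.

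**(ii) Moving the base points.** Put $p=p(\ell)$ and

$$
V=K\cap U(p,\rho),\qquad A=\{z\in V:\ell(z)\ge\eta\},\qquad \bar y_\tau=(1-\tau)\bar y+\tau p .
$$

For any prescribed $\tau\in[0,1]$, we construct with at most $N$ calls a mixture $\ell_\tau$ such that

$$
\ell_\tau\ge-\eta\ \text{ on }A,\qquad\text{and the base points of $\ell_\tau$ lie in }U(\bar y_\tau,r). \tag{3.7}
$$

For $\tau=0$, take $\ell_0=\ell$.

For $\tau=1$, apply Lemma 2 to the whole of $V$. The call $(z,z)$ gives a cut that vanishes at $z$. We obtain a mixture with base points in $V$ and the stronger property

$$
\ell_1\ge-\eta\quad\text{on }V. \tag{3.8}
$$

Now let $0<\tau<1$. If $A$ is empty, take any cut based at $\bar y_\tau$. Otherwise let $z\in A$. Since $\ell(z)>0$, one of the cuts $\langle s,\cdot-y\rangle$ in $\ell$ is positive at $z$. Put $y'=(1-\tau)y+\tau z\in K$. Then $\langle s,y'-y\rangle>0$, so the call $(y,y')$ is allowed. It returns $s'\in S(y')$ with

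$$
\langle s',z-y'\rangle=\frac{1-\tau}{\tau}\,\langle s',y'-y\rangle\ge0 .
$$

Thus one call supplies a cut that is nonnegative at $z$. Its base point satisfies

$$
\|y'-\bar y_\tau\|\le(1-\tau)r+\tau\rho\le r .
$$

Lemma 2, applied to $A$, now gives (3.7).

**(iii) Two bisections.** Compute $\ell_1$. If it is final, return $(p,\ell_1)$, which is a $(\delta,\varepsilon)$-solution. Otherwise (3.6) and (3.8) show that $p(\ell_1)\notin V$. Hence

$$
\|p(\ell_0)-p\|=0,\qquad \|p(\ell_1)-p\|>\rho .
$$

Bisect $[0,1]$ a total of $J$ times, computing $\ell_\tau$ at each midpoint and keeping the mixtures at the two current endpoints. We obtain $\tau_0$ and $\tau_1=\tau_0+2^{-J}$ with

$$
\|p(\ell_{\tau_0})-p\|\le\rho<\|p(\ell_{\tau_1})-p\| .
$$

No continuity of $\tau\mapsto\ell_\tau$ is needed here.

Next consider the mixtures $\ell^\theta=(1-\theta)\ell_{\tau_0}+\theta\ell_{\tau_1}$ for $0\le\theta\le1$. Bisect $J'$ times in $\theta$, which requires no calls. We obtain $\theta_0$ and $\theta_1=\theta_0+2^{-J'}$ with

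$$
\|p(\ell^{\theta_0})-p\|\le\rho<\|p(\ell^{\theta_1})-p\| .
$$

Every mixture has absolute value at most $M\Delta$ on $K$. So (3.5) gives

$$
\|p(\ell^{\theta_0})-p(\ell^{\theta_1})\|^2\le4\Lambda M\Delta\,2^{-J'}\le\rho^2/4 .
$$

Put $\ell'=\ell^{\theta_0}$ and $p'=p(\ell')$. The last two displays and (3.7) show that

$$
\rho/2\le\|p'-p\|\le\rho,\qquad \ell'\ge-\eta\ \text{ on }A. \tag{3.9}
$$

Since $\|\bar y_{\tau_1}-\bar y_{\tau_0}\|\le2^{-J}\Delta$, the base points of $\ell'$ lie in $U(\bar y',r')$, where

$$
\bar y'=\bar y_{\tau_0}\in K,\qquad r'=r+2^{-J}\Delta .
$$

If $\ell'$ is final, return $(\bar y',\ell')$. Otherwise begin the next phase with $\bar y'$, $r'$ and $\ell'$.

**(iv) A phase that does not stop increases the potential.** Suppose that $\ell'$ is not final. By (3.6), $\ell'(p')\le-2\eta$. By (3.9), $p'$ therefore belongs to $V$ but not to $A$. This means that $\ell(p')<\eta$. Using (3.4), (3.9), (3.6) and (3.3), we get

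$$
c(\ell)+\frac{\delta^2}{32}\le\Psi_\ell(p')\le\psi(p')+3\Lambda\eta=c(\ell')+\frac{\delta^2}{64}.
$$

Hence $c(\ell')\ge c(\ell)+\delta^2/64$.

**(v) Termination.** By (3.6) and step (iv), at most $32\kappa\alpha^2$ phases end without stopping. Thus there are at most $P$ phases. The radius never exceeds

$$
\rho+P2^{-J}\Delta\le2\rho=\delta,
$$

so the output is a $(\delta,\varepsilon)$-solution.

The number of calls is at most $1+P(J+1)N$. By (3.3) and Lemma 2, we may take $N=O(\kappa^3\alpha^2\beta^2)$ in general and $N=O(n\log(2\kappa\alpha\beta))$ in dimension $n$. This gives (3.1) and (3.2). □

**Remark 1.** The increase of a strongly convex function along successive projections is the device of Haugazeau's method [10]. There every half-space contains the solution set. Here no cut is known to retain a solution, and steps (ii) and (iii) take the place of that property.

**Remark 2.** The work between calls is convex optimization. In the version giving (3.1), it consists of strongly convex minimizations over $K$ or over its intersection with a ball and a half-space, and of two linear minimizations over $K$ per phase. The number of these problems is also bounded by (3.1). The version giving (3.2) additionally computes centroids and solves convex minimax problems.

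We now return to the vector problems.

**Corollary 1.** *Let $T$ be weakly quasimonotone, and let $|(v,x)|_e\le M\|x\|$ for all $y\in K$, $v\in T(y)$ and $x\in X$. Let $\delta$ and $\varepsilon$ be as in Theorem 1. With the number of calls stated there, one finds $\bar y\in K$ and finitely many $y_i\in K\cap U(\bar y,\delta)$ and $v_i\in T(y_i)$ such that*

$$
\forall x\in K,\ \exists i,\quad (v_i,y_i-x)\notin\varepsilon e+\operatorname{int}C. \tag{3.10}
$$

*Proof.* Put $S(y)=\{\zeta\circ v:\zeta\in B,\ v\in T(y)\}$. A call returns such a pair $\zeta,v$. The mapping $S$ is bounded by $M$.

If $\langle\zeta\circ v,y'-y\rangle>0$, then $(v,y-y')\notin C$. Hence $(u,y-y')\notin\operatorname{int}C$ for some $u\in T(y')$. By (2.2), $\langle\zeta'\circ u,y'-y\rangle\ge0$ for some $\zeta'\in B$. Thus $S$ satisfies (2.3), and Theorem 1 applies.

For each $x\in K$, some cut of the resulting mixture satisfies

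$$
\langle\zeta_i\circ v_i,x-y_i\rangle\ge-\varepsilon. \tag{3.11}
$$

By (2.2), this gives (3.10). □

If $T$ is single-valued, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, a call is one evaluation of $T$. It returns a row of $T(y')$ having the largest product with $y'-y$.

**Corollary 2.** *Let $T$ be as in Corollary 1. Assume also that, for all $y,y'\in K$ and $v'\in T(y')$, some $v\in T(y)$ satisfies*

$$
|(v-v',x)|_e\le L\|y-y'\|\,\|x\|,\qquad\forall x\in X.
$$

*Let $0<\varepsilon\le M\Delta$ and $R=(M\Delta+L\Delta^2)/\varepsilon$. Then an $\varepsilon$-solution of (GVVI) can be found with*

$$
O\big(\kappa^4R^6\log(2\kappa R)\big)\ \text{ calls,}\qquad\text{or }\ O\big(n\kappa R^2\log^2(2\kappa R)\big)\ \text{ calls if }\dim K=n. \tag{3.12}
$$

*Proof.* Apply Corollary 1 with accuracy $\varepsilon/2$ and $\delta=\Delta/(2R)$. Given $x\in K$, choose $i$ as in (3.11), and choose $v\in T(\bar y)$ corresponding to $v_i$. Then

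$$
\langle\zeta_i\circ v,x-\bar y\rangle\ge-\varepsilon/2-M\delta-L\delta\Delta=-\varepsilon .
$$

Now use (2.2). □

**Corollary 3.** *Let $K$ be compact. Let $T$ be weakly quasimonotone, and upper semicontinuous with compact values for the norm topologies. Let $\bar y_k$ be the point given by Corollary 1 for $\delta_k\to0$ and $\varepsilon_k\to0$. Then every cluster point of $\{\bar y_k\}$ solves (GVVI).*

*Proof.* The graph of $T$ is compact, so Corollary 1 applies for some $M$. Pass to a subsequence with $\bar y_k\to\bar y$, and fix $x\in K$. By (3.10), there are $y_k\to\bar y$ and $v_k\in T(y_k)$ with

$$
(v_k,y_k-x)-\varepsilon_ke\notin\operatorname{int}C .
$$

A subsequence of $\{v_k\}$ converges to some $v\in T(\bar y)$. Since $Z\setminus\operatorname{int}C$ is closed, $(v,\bar y-x)\notin\operatorname{int}C$. □

**Corollary 4.** *Let $f:K\times K\to Z$ satisfy the following conditions:*

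(i) *$f(y,y)=0$ for all $y\in K$, and $f$ is $C$-concave in $x$;*

(ii) *$f$ is quasimonotone;*

(iii) *$|f(x,y)-f(x',y')|_e\le M(\|x-x'\|+\|y-y'\|)$ for all $x,x',y,y'\in K$.*

*Let $0<\varepsilon\le M\Delta$ and $R=M\Delta/\varepsilon$. Then an $\varepsilon$-solution of (VEP) can be found within the bounds (3.12). Each call uses one value of $f$, one separating functional $\zeta\in B$, and one subgradient of norm at most $M$ of a function $-\zeta(f(\cdot,y))$.*

*Proof.* For $\zeta\in B$ and $y\in K$, put

$$
S_\zeta(y)=\{s\in X^*:\|s\|\le M,\ \langle s,x-y\rangle\le-\zeta(f(x,y))\ \ \forall x\in K\}.
$$

The function $-\zeta(f(\cdot,y))$ is convex and $M$-Lipschitz on $K$, and it vanishes at $y$. It extends to a convex $M$-Lipschitz function on $X$. Any subgradient of the extension at $y$ lies in $S_\zeta(y)$, so this set is nonempty. Let $S(y)=\bigcup_{\zeta\in B}S_\zeta(y)$.

Suppose that $s\in S_\zeta(y)$ and $\langle s,y'-y\rangle>0$. Then $f(y',y)\notin C$, and (ii) gives $f(y,y')\notin-\operatorname{int}C$. By (2.2), $\zeta'(f(y,y'))\ge0$ for some $\zeta'\in B$. Every $s'\in S_{\zeta'}(y')$ then satisfies $\langle s',y'-y\rangle\ge0$. This proves (2.3) and describes the call.

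Apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2M)$. For each $x\in K$, some cut of the resulting mixture satisfies

$$
\zeta_i(f(x,y_i))\le-\langle s_i,x-y_i\rangle\le\varepsilon/2 .
$$

By (iii), $\zeta_i(f(x,\bar y))\le\varepsilon$. Hence $f(x,\bar y)\notin\varepsilon e+\operatorname{int}C$. □

**Remark 3.** These results cannot be obtained by solving a scalarization fixed in advance. Suppose that $C$ is not a half-space, and let $\zeta\in B$. Choose a boundary point $w$ of $C$ with $\zeta(w)=1$. For any $G:K\to X^*$, define $T$ by $(T(y),x)=\langle G(y),x\rangle w$. No multiple of $w$ lies in $\operatorname{int}C$, so $T$ is pseudomonotone and every point solves (GVVI). However, $\zeta\circ T=G$ is arbitrary.

**Remark 4.** A bound independent of the dimension cannot be logarithmic in the accuracy. Indeed, if $S$ consists of subgradients of an $M$-Lipschitz convex function, a $(\delta,\varepsilon)$-solution minimizes that function to within $\varepsilon+M\delta$. On a ball of an infinite-dimensional Hilbert space, this requires on the order of $(M\Delta/(\varepsilon+M\delta))^2$ calls to a local oracle [15]. We do not claim that the exponents in (3.1) are optimal. We also do not know whether the factor $\alpha^2$ in (3.2) can be replaced by a polynomial in $n$ and $\log\alpha$.

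## 4 Approximate solutions with a moving cone

Now let the cone $C(y)$ depend on $y\in K$, with $e\in\operatorname{int}C(y)$ for all $y$. In (GVVI) and in the definition of an $\varepsilon$-solution, replace $C$ by $C(y)$. Define $B(y)$ from $C(y)$ as in Section 2, and put

$$
S(y)=\{\zeta\circ v:\zeta\in B(y),\ v\in T(y)\}.
$$

**Corollary 5.** *Assume that $S$ is bounded by $M$ and that, for all $x,y\in K$ and $v\in T(y)$,*

$$
(v,y-x)\notin C(y)\quad\Longrightarrow\quad \exists u\in T(x):\ (u,y-x)\notin\operatorname{int}C(x). \tag{4.1}
$$

*Then the conclusion of Corollary 1 holds, with $C(y_i)$ in place of $C$ in (3.10).*

*Proof.* By (4.1) and by (2.2) for the cone $C(x)$, the mapping $S$ satisfies (2.3). The rest of the proof of Corollary 1 is unchanged. □

The definition of pseudomonotonicity in [7] uses the cone $C(y)$ on both sides of the implication. Under that definition there is no polynomial bound.

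To see this we use a result of Hirsch, Papadimitriou and Vavasis [11]. There are constants $L_0,\varepsilon_0>0$ with the following property. Consider the mappings $g:[0,1]^n\to[0,1]^n$ that are $L_0$-Lipschitz for the maximum norm. Any deterministic algorithm that finds a point $y$ with $\|g(y)-y\|_\infty\le\varepsilon_0$ from values of $g$ needs $2^{\Omega(n)}$ evaluations in the worst case.

**Theorem 2.** *Let $K=[0,1]^n$ with the Euclidean norm, and let $Z=\mathbb R^{n+1}$. There is a family of problems with moving cones such that*

(i) *$T$ is constant and single-valued, and all hypotheses of [7, Corollary 4] hold;*

(ii) *$S$ is single-valued, and its bound and Lipschitz constant are $O(\sqrt n)$;*

(iii) *every deterministic algorithm needs, in the worst case, $2^{\Omega(n)}$ evaluations of $T$ and $C(\cdot)$ to find an $\varepsilon_0^2$-solution.*

*Proof.* For $g$ as above, put $G(y)=y-g(y)$ and $e=(0,1)\in\mathbb R^n\times\mathbb R$. Define

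$$
(T(y),x)=(x,0),\qquad C(y)=\{(w,t):\langle G(y),w\rangle+t\ge0\}.
$$

A constant operator is pseudomonotone and hemicontinuous in the sense of [7]. The mapping $y\mapsto Z\setminus\operatorname{int}C(y)$ has a closed graph, and $K$ is compact. This proves (i). Since $S(y)=\{G(y)\}$, (ii) holds too.

An $\varepsilon_0^2$-solution $y$ satisfies $\langle G(y),y-x\rangle\le\varepsilon_0^2$ for every $x\in K$. Taking $x=g(y)$ gives $\|y-g(y)\|_2\le\varepsilon_0$. One evaluation of $g$ determines both $T$ and $C(\cdot)$ at a point, so (iii) follows from [11]. □

**Remark 5.** The same reduction applies to the general three-argument problem of [7], even with a fixed cone. The function $f(x,y,t)=\langle G(y),y-x\rangle$ does not depend on $t$, so it is pseudomonotone with respect to every $T$ in the sense of that paper. The polynomial bounds of Section 3 therefore cannot be extended to that whole class.
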